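# Root-$N$ estimation of risk contributions for randomly perturbed high-dimensional portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value-at-risk (VaR) contributions are conditional expectations given an event of probability zero, which makes them hard to estimate from scenarios alone. We determine how accurately they can be estimated from $N$ independent scenarios, for every portfolio size $d\ge3$. The joint loss density is assumed to be at most $K^d$, and the margins to have bounded moments of order $10/3$. No smoothness and no copula family are assumed. Since no estimator is then uniformly consistent at a fixed portfolio, we perturb weights of order one by Gaussian noise of a fixed size. We consider a fixed confidence level at which the density of the total loss is at least of order $d^{-1/2}$. For $K\ge25$, and up to constants independent of $N$ and $d$, the minimax error is $d^{1/4}N^{-1/2+1/(2d-2)}$ if $d\le\log N$, and $N^{-1/2}\{1+\log N/\log(ed/\log N)\}^{1/4}$ otherwise. Thus the rate $N^{-1/2}$ is attainable exactly when $d$ is at least a power of $N$. The lower bound also holds for algorithms that, like the Metropolis–Hastings estimator, evaluate the joint density, even at $2^d$ points.

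*Keywords:* Value-at-risk; Risk allocation; VaR contributions; Minimax rates; High dimension; Singular value thresholding; Metropolis–Hastings algorithm

*JEL classification:* C14, C58, C63

## 1. Introduction

An institution that sets its economic capital by value-at-risk (VaR) must also say how much of that capital is due to each exposure. The Euler principle (Tasche 1999, 2001) answers with the *VaR contributions*, the expected losses of the exposures given that the total loss equals its VaR.

The conditioning event has probability zero, and the methods for handling it fall into two groups. Those of the first group use only scenarios. They include the crude Monte Carlo (MC) estimator, the batching estimator of Hong (2009), and the kernel estimators of Gouriéroux et al. (2000), Tasche (2009) and Liu and Hong (2009). Their analysis assumes smoothness, and the usual kernel rate is $N^{-2/5}$. The regression estimator of Hallerbach (2003) is faster, but needs a correct regression model. Asimit et al. (2019) reach the rate $N^{-1/2}$ by passing to an allocation based on expected shortfall.

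Methods of the second group reach $N^{-1/2}$ by using a formula for the model. Fu et al. (2009) use conditional distributions, and Koike et al. (2022) integrate by parts. Koike and Minami (2019) evaluate the joint density within a Metropolis–Hastings (MH) chain on the VaR hyperplane; see also Koike and Hofert (2020). Koike and Minami note the lack of a stable estimator for general risk models, and they test theirs on 452 stocks. Their theory concerns a fixed model and does not control the effect of the number $d$ of exposures.

In this paper, we find the best possible accuracy over a general class of risk models, jointly in $N$ and $d$. We assume only a joint density bounded by $K^d$ and bounded moments of order $10/3$. As in the smoothed analysis of Spielman and Teng (2004), the portfolio weights carry Gaussian noise of a fixed size. Some such device is necessary, by Example 1. We also require the density of the total loss at the VaR to be at least of order $d^{-1/2}$. Put $\ell=\log N$ and

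$$
r=\sqrt{\frac bN},\qquad
b=\begin{cases}\sqrt d\,N^{1/(d-1)},& 3\le d\le \ell,\\[4pt] \Big(1+\dfrac{\ell}{\log(ed/\ell)}\Big)^{1/2},& d>\ell.\end{cases}\tag{1}
$$

We construct an estimator with error $O(r)$ that uses only scenarios (Theorem 4.2). For weights of order one and $K\ge25$, no algorithm has a worst-case error of smaller order, even with $2^d/r^2$ adaptive evaluations of the joint density (Theorem 5.1). The constants depend on neither $N$ nor $d$. In this setting, high dimension therefore makes the problem easier. When $d$ is at least a power of $N$, a VaR contribution can be estimated at the same rate as a mean.

Part of this effect is classical. Projections of a rough function are smooth in most directions (Oberlin and Stein 1982, Peres and Schlag 2000), and Rao and Yehudayoff (2018) prove a high-dimensional Fourier decay estimate of this kind on the discrete cube. Hall and Li (1993), Leeb (2013) and Steinberger and Leeb (2018) show, under further assumptions, that conditional means given most projections are nearly linear as $d\to\infty$. Theorem 4.1 turns smoothness of projections into an error bound with dimension-free constants, by means of Beckner's (1975) inequality.

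Smoothness alone leaves a factor $(\log N)^{1/4}$, which is present even in density estimation for normal mixtures (Kim 2014). Our estimator differs from kernel estimators in that it uses the distances between the full $d$-dimensional scenarios. It soft-thresholds the singular values of a matrix built from them (cf. Cai et al. 2010), and may be viewed as a nonlinear form of kernel mean shrinkage (Muandet et al. 2016). Its analysis rests on Theorem A.3, a real-variable relative of the coherent-state inequalities of Lieb (1978) and De Palma (2018). The tensorization step in that theorem belongs to the multiplicativity results of King (2003) and Devetak et al. (2006); we give a direct proof.

Section 2 sets out the allocation problem, and Section 3 introduces the Fourier estimators that we use. Section 4 presents the proposed method and its error bounds. Section 5 compares it with all other estimators through the lower bound, and Section 6 concludes. The proofs are in Appendices A and B.

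## 2. Capital allocation problem

Let $X=(X_1,\dots,X_d)$, $d\ge3$, be the losses per unit of exposure, with joint density $f$. For weights $w\in\mathbb R^d$ the total loss is $S=w^\top X$. Fix $p\in(0,1)$ and put $v=\mathrm{VaR}_p(S)=\inf\{s:\mathbb P(S\le s)\ge p\}$.

For a Borel function $h$, let $g_h$ be the continuous density of the signed measure $B\mapsto\mathbb E[h(X)1_{\{S\in B\}}]$, if there is one. In particular $g_1=f_S$. The Euler principle allocates $w_j\mathrm{AC}_j$ to exposure $j$, where

$$
\mathrm{AC}_j=\mathbb E[X_j\mid S=v]=\frac{g_{x_j}(v)}{g_1(v)}.\tag{2}
$$

We take (2) as the definition whenever $g_1(v)>0$. Under our assumptions both densities exist for almost every $w$, by Lemma A.1.

The MC and kernel estimators average $X_j$ over scenarios whose total loss is near $v$. The MH estimator uses scenarios to estimate $v$ and tune a proposal, and then evaluates $f$ once per step. The following example shows what can go wrong with scenarios alone.

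**Example 1 (A fixed portfolio).** Let $\gamma$ be the standard normal density on $\mathbb R^d$, let $z$ be the standard normal $p$-quantile, and let $w=\theta$ be a unit vector with $|\theta_1|<1$. For $\Delta>0$ consider

$$
f(x)=\gamma(x)\Big\{1+\tfrac12\,\mathrm{sgn}(x_1-\theta_1\theta^\top x)\,\big(1-|\theta^\top x-z|/\Delta\big)_+\Big\}.
$$

The total loss is standard normal under both $f$ and $\gamma$, while the values of $\mathrm{AC}_1$ differ by $\{(1-\theta_1^2)/2\pi\}^{1/2}$. Since $f\to\gamma$ in $L^1$ as $\Delta\to0$, no estimator based on scenarios is uniformly consistent over these models.

## 3. Fourier estimators

### 3.1. A brief introduction to Fourier inversion

Let $\phi_h(y)=\mathbb E[h(X)e^{\mathrm iy^\top X}]$. If $t\mapsto\phi_h(tw)$ is integrable, then

$$
g_h(s)=\frac1\pi\,\mathrm{Re}\int_0^\infty e^{-\mathrm its}\phi_h(tw)\,dt.\tag{3}
$$

Take independent scenarios $X^{(1)},\dots,X^{(N)}$ with totals $S^{(n)}=w^\top X^{(n)}$. Replacing $\phi_h$ by its empirical version and cutting the integral at $T$ gives the classical estimator (Davis 1975)

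$$
\hat g_{h,T}(s)=\frac1N\sum_{n=1}^Nh(X^{(n)})\,\frac{\sin\{T(S^{(n)}-s)\}}{\pi(S^{(n)}-s)}.\tag{4}
$$

Its mean is the integral (3) restricted to $[0,T]$. The square of the kernel has integral $T/\pi$, so

$$
\mathrm{Var}\,\hat g_{h,T}(s)\le\frac{T}{\pi N}\,\sup g_{h^2}.\tag{5}
$$

### 3.2. Denoising the characteristic function

To remove the bias of (4) one must let $T$ grow, and the variance bound (5) grows with it. We therefore estimate the higher frequencies more accurately than the empirical characteristic function does.

Suppose that the weights are $W\sim\mathcal N_d(w_0,\varepsilon^2I)$. For $t>0$ define the $N\times N$ matrices

$$
\Gamma_{nn'}=\exp\{-t^2\varepsilon^2|X^{(n)}-X^{(n')}|^2/4\},\qquad \mathbf Z=\mathrm{diag}\big(h(X^{(n)})e^{\mathrm itw_0^\top X^{(n)}}\big).
$$

The scenarios are almost surely distinct, so $\Gamma$ is positive definite. Let $\mathrm{ST}_M$ be the map that replaces each singular value $\sigma$ of a matrix by $(\sigma-M)_+$. Put

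$$
\begin{aligned}
\mathbf A&=N^{-1}\,\Gamma^{-1/2}\,\mathrm{ST}_M\big(\Gamma^{1/2}\mathbf Z\,\Gamma^{1/2}\big)\,\Gamma^{-1/2},\\
\hat\phi_h(t)&=\sum_{n,n'}\mathbf A_{nn'}\sqrt{\Gamma_{nn'}}\,\exp\big\{\mathrm it(W-w_0)^\top(X^{(n)}+X^{(n')})/2\big\}.
\end{aligned}\tag{6}
$$

For $M=0$ this is the empirical version of $\phi_h(tW)$. Appendix A shows that, in high dimension and at high frequency, almost all the sampling noise lies in singular values of order one. Thresholding removes that noise.

## 4. The proposed method

### 4.1. Assumptions and setup

**Assumption 1.**

(i) The joint density satisfies $f\le K^d$ for a known $K$.

(ii) $\mathbb E|X_j|^{10/3}\le1$ for every $j$.

(iii) There are $2N$ independent scenarios from $f$, where $N\ge500$.

If the moments are finite, (ii) is a choice of monetary unit.

**Assumption 2.** The weights are $W\sim\mathcal N_d(w_0,\varepsilon^2I)$, independent of the scenarios, and $W$, $w_0$ and $\varepsilon>0$ are known.

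Under Assumption 2 the estimand is the exact contribution (2) of the realized portfolio $w=W$. It is not an average over portfolios.

**Example 2.** Condition (i) holds if each $X_j$ has conditional density at most $K$ given $X_1,\dots,X_{j-1}$. It also holds for mixtures of such models, which include factor models with conditionally independent losses whose conditional densities are at most $K$. It holds with $K=K_1K_2$ if the marginal densities are at most $K_1$ and the copula density is at most $K_2^d$.

Together with $b$ and $r$ from (1), we use

$$
d_*=\min(d,\ell),\qquad \bar b=\sqrt{d_*}\,N^{1/(d_*-1)},\qquad \bar r=\sqrt{\bar b/N},\qquad \tau=\frac{C_0K}{\varepsilon\sqrt d}.
$$

Here $C_0\ge22$ is an absolute constant fixed in Section A.3. Note that $\ell>6$ and $1\le b\le\bar b$. If $d\le\ell$ then $\bar b=b$. If $d>\ell$ then $\bar b\le4\sqrt\ell$. The ratio $\bar b/b$ is bounded by an absolute constant for $d\le40\ell$.

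### 4.2. The spectral estimator of VaR contributions

**Algorithm 1** (Spectral estimator of $\mathrm{AC}_j$).

1. Let $\hat v$ be the $\lceil Np\rceil$th smallest total loss among scenarios $N+1,\dots,2N$.
2. For $h=1$ and $h=x_j$, use the first $N$ scenarios as follows. If $d\le40\ell$, set $\hat g_h=\hat g_{h,\tau\bar b}$. Otherwise compute (6) with $M=(t/\tau)^2$ and set
$$
\hat g_h(s)=\hat g_{h,\tau b}(s)+\frac1\pi\,\mathrm{Re}\int_{\tau b}^{\tau\bar b}e^{-\mathrm its}\hat\phi_h(t)\,dt.
$$
3. Return $\widehat{\mathrm{AC}}{}^{\mathrm{SP}}_j=\hat g_{x_j}(\hat v)/\hat g_1(\hat v)$.

We also consider the plain Fourier estimator $\widehat{\mathrm{AC}}{}^{\mathrm F}_j=\hat g_{x_j,\tau\bar b}(\hat v)/\hat g_{1,\tau\bar b}(\hat v)$. Ratios with a zero denominator are set to zero. The first theorem needs no distribution on the weights.

**Theorem 4.1.** *Let Assumption 1 hold and let $\varepsilon>0$. There is a set $E\subset\mathbb R^d$ of Lebesgue measure at most $\varepsilon^d$, not depending on $p$ or $j$, with the following property. Let $\rho,\delta\in(0,1]$ satisfy $C\bar r\le\rho^3\sqrt\delta$, where $C$ is an absolute constant. If $w\notin E$ and $f_S(v)\ge\rho\tau$, then*

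$$
\mathbb P\Big(\big|\widehat{\mathrm{AC}}{}^{\mathrm F}_j-\mathrm{AC}_j\big|>\frac{C\bar r}{\rho^3\sqrt\delta}\Big)\le\delta.
$$

For $d>\log N$, the rate $\bar r$ is of order $(\log N)^{1/4}N^{-1/2}$. The spectral estimator improves it to $r$.

**Theorem 4.2.** *Let Assumptions 1 and 2 hold. Let $\rho,\delta\in(0,1]$ satisfy $Cr\le\rho^3\sqrt\delta$, where $C$ is an absolute constant. Then, with probability taken over the weights and the scenarios,*

$$
\mathbb P\Big(f_S(v)\ge\rho\tau\ \text{ and }\ \big|\widehat{\mathrm{AC}}{}^{\mathrm{SP}}_j-\mathrm{AC}_j\big|>\frac{Cr}{\rho^3\sqrt\delta}\Big)\le\delta+(2\pi)^{-d/2}.
$$

**Remark 1 (The condition on $f_S$).** For given weights, the set of levels $p$ with $f_S(v)<\rho\tau$ has measure $\mathbb P(f_S(S)<\rho\tau)$. By Chebyshev's inequality this is at most $3\{\rho\tau\,\mathrm{sd}(S)\}^{2/3}$. Moreover $\mathbb E\,\mathrm{Var}(S\mid W)\le\mathrm{Var}(w_0^\top X)+\varepsilon^2d$. So if $\mathrm{Var}(w_0^\top X)=O(d)$, a value of $\rho$ independent of $d$ serves for most weights and most levels. This covers arbitrary dependence when $w_0=0$. A portfolio exposed to a common factor can have $\mathrm{sd}(S)$ of order $d$, and our bounds then lose a power of $d$.

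**Remark 2 (Other functions).** The proofs use only the moment bound on $X_j$. Both theorems therefore hold for $\mathbb E[h(X)\mid S=v]$ whenever $\mathbb E|h(X)|^{10/3}\le1$, with $E$ depending on $h$.

## 5. Comparison with other estimators

### 5.1. The lower bound

An *$(N,Q)$-algorithm* is any measurable, possibly randomized, procedure that receives $W$ and $2N$ scenarios, evaluates $f$ exactly at up to $Q$ adaptively chosen points, and returns a number $\hat a$. This is the access to the model assumed by Koike and Minami (2019). It includes their MH estimator with any tuning that uses this information. Algorithm 1 is an $(N,0)$-algorithm.

**Theorem 5.1.** *Let $p\in(0,1)$ and $0<\varepsilon\le1$. There is $c=c(p,\varepsilon)>0$ with the following property. Let $d\ge3$, $N\ge500$ and $Q\le2^d/r^2$, and let Assumption 2 hold with $|w_0|\le\sqrt d$. For every $j$ and every $(N,Q)$-algorithm, there is a density satisfying Assumption 1 with $K=25$ for which*

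$$
\mathbb P\big(f_S(v)\ge c/\sqrt d\ \text{ and }\ |\hat a-\mathrm{AC}_j|>cr\big)\ge\tfrac13.
$$

Define the *minimax error* as the infimum of those $\Delta$ for which some $(N,Q)$-algorithm has $\mathbb P(f_S(v)\ge\rho\tau,\ |\hat a-\mathrm{AC}_j|>\Delta)\le1/4$ for every density satisfying Assumption 1. Theorem 4.2 with $\delta=1/10$ and Theorem 5.1 give the following.

**Corollary 5.2.** *Fix $p\in(0,1)$, $\varepsilon\in(0,1]$, $K\ge25$ and a sufficiently small $\rho>0$. For all sufficiently large $N$, the minimax error lies between two positive constant multiples of $r$, uniformly in $d\ge3$, $|w_0|\le\sqrt d$ and $0\le Q\le2^d/r^2$.*

**Table 1.** Order of the minimax error in Corollary 5.2.

| Portfolio size | Minimax error |
|---|---|
| $d$ fixed | $N^{-1/2+1/(2d-2)}$ |
| $d\asymp\log N$ | $N^{-1/2}(\log N)^{1/4}$ |
| $d\asymp(\log N)^a$, $a>1$ | $N^{-1/2}(\log N/\log\log N)^{1/4}$ |
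| $d\ge N^a$, $a>0$ | $N^{-1/2}$ |

### 5.2. Advantages and disadvantages of the spectral estimator

The main advantage of the spectral estimator is its generality. It needs no formula for the density, no proposal distribution and no mixing condition, and multimodality does not affect its guarantee. Its rate is optimal in every dimension.

Its disadvantages are practical. Formula (6) takes $O(N^3+N^2d)$ operations per frequency, we have not optimized the constants, and we have not tested it numerically. The plain Fourier estimator is far cheaper and loses at most a factor of order $(\log N)^{1/4}$. Neither estimator removes the cost of a level $p$ close to one, which enters through $\rho$. Some tail-dependent copulas give an unbounded joint density, or a value of $K$ that grows with $d$.

Finally, Theorem 5.1 is a worst-case statement, proved with very irregular densities. The MH estimator may well do better on a particular smooth family, or when $Q$ is much larger than $2^d/r^2$.

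## 6. Concluding remarks

For bounded joint densities and Gaussian perturbations of the weights, we have found the minimax error of VaR contributions as a function of both sample size and portfolio size. In the setting of Corollary 5.2, conditioning on an event of probability zero costs a power of $N$ in fixed dimension, and nothing in the rate once $d$ is a power of $N$. In the worst case, $2^d$ evaluations of the density do not change these rates.

We have not determined the sharp dependence on $\rho$, $\varepsilon$ and $K$. It is also open whether Theorem 4.2 extends to non-Gaussian weights, such as the volatility forecasts of a copula-GARCH model.

## Appendix A. Upper bounds

In this appendix $C$ and $c$ are positive absolute constants that may change from line to line.

### A.1. Regularity of most portfolios

For $1<k\le d/2$, put $q=d/k$ and $q'=d/(d-k)\le2$, and define

$$
J_{h,k}(w)=\Big(\int_0^\infty\big(t^k|\phi_h(tw)|\big)^q\,\frac{dt}t\Big)^{1/q}.
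$$

Hölder's inequality for the measure $dt/t$ gives

$$
\int_T^\infty|\phi_h(tw)|\,dt\le c_kJ_{h,k}(w)\,T^{1-k},\qquad c_k=\max\{(k-1)^{-1},(k-1)^{-1/2}\}.\tag{A1}
$$

So $g_h$ exists if $J_{h,k}(w)<\infty$. By (3) and Fubini's theorem,

$$
\pi|g_h(s)-g_h(s')|\le|s-s'|\int_0^T\!\!\int_u^\infty|\phi_h(tw)|\,dt\,du+2\int_T^\infty|\phi_h(tw)|\,dt.\tag{A2}
$$

Taking $k=3/2$ and $T=1/|s-s'|$, we obtain

$$
|g_h(s)-g_h(s')|\le CJ_{h,3/2}(w)\,|s-s'|^{1/2}.\tag{A3}
$$

**Lemma A.1.** *Suppose that $f\le K^d$ and $\|h(X)\|_{q'}\le1$. Then, with respect to surface measure and for every $\tau>0$,*

$$
\int_{\mathbb S^{d-1}}J_{h,k}^q\le\big(11K\sqrt{k/d}\big)^d,\qquad
\mathrm{Leb}\big\{w:J_{h,k}(w)>(\tau\sqrt k)^k\big\}\le\frac1d\Big(\frac{11K}{\tau\sqrt d}\Big)^d.
$$

*Proof.* In polar coordinates, the first integral equals $\int_{\mathbb R^d}|\phi_h|^q$. The sharp Hausdorff–Young inequality (Beckner 1975) states that, for $q\ge2$,

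$$
\int_{\mathbb R^d}|\phi_h|^q\le(2\pi)^d\big\{(q')^{q-1}/q\big\}^{d/2}\Big(\int|hf|^{q'}\Big)^{q-1}.
$$

We have $(q')^{q-1}\le e$ and $\int|hf|^{q'}\le K^{d(q'-1)}$. Since $(q-1)(q'-1)=1$ and $2\pi\sqrt e<11$, the first bound follows.

The function $J_{h,k}^q$ is homogeneous of degree $-d$. Hence $\{J_{h,k}^q>\lambda\}$ has volume $(d\lambda)^{-1}\int_{\mathbb S^{d-1}}J_{h,k}^q$. Take $\lambda=(\tau\sqrt k)^d$. ∎

Given $\tau$, call $w$ *regular for $h$* if $J_{h,k}(w)\le(\tau\sqrt k)^k$ for $k=3/2$, $k=\min(3,d/2)$ and $k=d_*/2$.

**Lemma A.2.** *If $\mathbb E|h(X)|\le1$ and $w$ is regular for $h$, then for all $\lambda\ge1$:*

(a) $\sup|g_h|\le C\tau$;

(b) $\int_{\lambda\tau\bar b}^\infty|\phi_h(tw)|\,dt\le C\tau r/\sqrt\lambda$;

(c) $|g_h(s)-g_h(s')|\le C\tau\big(\tau|s-s'|\sqrt{\lambda b}+r/\sqrt\lambda\big)$.

*Proof.* For (a), split (3) at $t=\tau$, and use $|\phi_h|\le1$ and (A1) with $k=3/2$.

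For (b), (A1) with $k=d_*/2$ gives the bound $c_k\sqrt{d_*}\,\tau\lambda^{-1/2}(N^{1/(d_*-1)}/N)^{1/2}$. Here $c_k\sqrt{d_*}\le C$ and $N^{1/(d_*-1)}\le Cb$.

For (c), suppose first that $d\le5$, so that $\bar b=b$. Use (A2) with $T=\lambda\tau b$. Bound its first term by (A1) with $k=3/2$, and its second by (b). If $d\ge6$, let $T\to\infty$ in (A2), and use $k=3/2$ for $u\le\tau$ and $k=3$ for $u>\tau$. This gives the bound $C\tau^2|s-s'|$. ∎

*Proof of Theorem 4.1.* Let $E$ consist of those $w$ that fail to be regular for one of $1,x_1,\dots,x_d$, or that have $J_{x_j^2,6/5}(w)>(\tau\sqrt{6/5})^{6/5}$ for some $j$. For $k=6/5$ we have $q'\le5/3$, so Lemma A.1 applies to $x_j^2$. Therefore

$$
\mathrm{Leb}(E)\le(4d+3)\,d^{-1}(\varepsilon/2)^d\le\varepsilon^d.
$$

Fix $w\notin E$ with $f_S(v)\ge\rho\tau$, and let $h\in\{1,x_j\}$. The argument for Lemma A.2(a) also gives $\sup g_{h^2}\le C\tau$.

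*Step 1: the quantile.* The variable $F_S(\hat v)$ is a uniform order statistic, and $\mathbb E(F_S(\hat v)-p)^2\le1/N$. So $|F_S(\hat v)-p|\le2/\sqrt{N\delta}$ with probability at least $1-\delta/4$.

Put $\Delta=5/(\rho\tau\sqrt{N\delta})$. By Lemma A.2(c) with $\lambda=1$,

$$
|g_h(s)-g_h(v)|\le C\tau r/(\rho\sqrt\delta)\qquad\text{for }|s-v|\le\Delta.\tag{A4}
$$

If $r\le c\rho^2\sqrt\delta$, then $g_1\ge\rho\tau/2$ on this interval, and so $|F_S(v\pm\Delta)-p|>2/\sqrt{N\delta}$. Hence (A4) holds at $s=\hat v$ with probability at least $1-\delta/4$.

*Step 2: the ratio.* Suppose in addition that two estimators $\hat g_h$ satisfy

$$
|\hat g_h(\hat v)-g_h(\hat v)|\le C\tau r_1/\sqrt\delta,\qquad\text{where } r\le r_1\le c\rho^2\sqrt\delta.\tag{A5}
$$

Then $\hat g_1(\hat v)\ge\rho\tau/2$. Also $|\mathrm{AC}_j|\le C/\rho$, by Lemma A.2(a). It follows that

$$
\Big|\frac{\hat g_{x_j}(\hat v)}{\hat g_1(\hat v)}-\mathrm{AC}_j\Big|
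\le\frac{|\hat g_{x_j}(\hat v)-g_{x_j}(v)|+|\mathrm{AC}_j|\,|\hat g_1(\hat v)-g_1(v)|}{\rho\tau/2}
\le\frac{Cr_1}{\rho^3\sqrt\delta}.
$$

*Step 3: the Fourier estimator.* The first $N$ scenarios are independent of $\hat v$. By (5), Lemma A.2(b) and Chebyshev's inequality, the estimators $\hat g_{h,\tau\bar b}$ satisfy (A5) with $r_1=\bar r$, with probability at least $1-\delta/4$. The smallness conditions in Steps 1 and 2 follow from the hypothesis $C\bar r\le\rho^3\sqrt\delta$. ∎

### A.2. An inequality for Gaussian feature vectors

Let $\mathcal H_d$ be the complex Hilbert space of square-summable sequences indexed by $\nu\in\mathbb N_0^d$. The vectors

$$
\Phi(x)=\big(e^{-|x|^2/2}x^\nu/\sqrt{\nu!}\,\big)_\nu,\qquad x\in\mathbb R^d,
$$

satisfy $\langle\Phi(x),\Phi(y)\rangle=e^{-|x-y|^2/2}$ and $\Phi(x)=\Phi(x_1)\otimes\cdots\otimes\Phi(x_d)$. For a positive operator $A$, write $\|A\|_\alpha=(\mathrm{tr}\,A^\alpha)^{1/\alpha}$.

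**Theorem A.3.** *There is an absolute constant $C_1$ such that, for $d\ge1$, $q\ge2$, $\alpha=1+\frac14\log q$, and every positive operator $A$ on $\mathcal H_d$ with $\|A\|_\alpha<\infty$,*

$$
\int_{\mathbb R^d}\langle\Phi(x),A\Phi(x)\rangle^q\,dx\le\big(C_1/\sqrt q\big)^d\,\|A\|_\alpha^q.
$$

The growth of $\alpha$ with $\log q$ is what produces the denominator $\log(ed/\ell)$ in (1).

*Proof. The case $d=1$.* Assume that $\|A\|_\alpha=1$. Let $\lambda_1\ge\lambda_2$ be the two largest eigenvalues of $A$, and put $H(x)=\langle\Phi(x),A\Phi(x)\rangle\le\lambda_1\le1$.

By Young's convolution inequality, the map $g\mapsto\int g\,\Phi\,dx$ from $L^2(\mathbb R)$ to $\mathcal H_1$ has squared norm at most $\sqrt{2\pi}$. Its adjoint therefore satisfies $\int|\langle u,\Phi(x)\rangle|^2dx\le\sqrt{2\pi}$ for unit vectors $u$. By Jensen's inequality,

$$
\int H^\alpha\le\int\langle\Phi,A^\alpha\Phi\rangle\le\sqrt{2\pi}.\tag{A6}
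$$

Since $\alpha\le q$, this settles any bounded range of $q$. We may thus assume that $\alpha\le q/2$ and $2^\alpha\alpha\log q\le q$.

If $\lambda_1\le q^{-1/q}$, then (A6) gives $\int H^q\le\lambda_1^{q/2}\sqrt{2\pi}\le\sqrt{2\pi/q}$. Otherwise

$$
\lambda_2^\alpha\le1-q^{-\alpha/q}\le\alpha(\log q)/q\le2^{-\alpha},
$$

so $\lambda_2\le1/2$. Let $u$ be a top unit eigenvector and put

$$
\psi(x)=1-|\langle u,\Phi(x)\rangle|^2=\tfrac12\|\Phi(x)\Phi(x)^*-uu^*\|_{\mathrm{HS}}^2,
$$

where HS denotes the Hilbert–Schmidt norm. Then $H\le1-\psi/2$. The function $\psi\le1$ is continuous and tends to one at infinity, so it has a minimizer $x_0$. The triangle inequality for the HS norm gives $1-e^{-(x-x_0)^2}\le4\psi(x)$. Hence $H(x)\le1-\min\{1,(x-x_0)^2\}/16$. Using (A6) for $|x-x_0|>1$, we get

$$
\int H^q\le\int e^{-qx^2/16}\,dx+(15/16)^{q/2}\sqrt{2\pi}\le C_1/\sqrt q.
$$

*Induction on $d$.* Write $\mathcal H_d=\mathcal H_1\otimes\mathcal H_{d-1}$. Let $\mathrm{tr}_2$ be the partial trace over the second factor, and put $R=(\mathrm{tr}_2A^\alpha)^{1/\alpha}$. Then $\|R\|_\alpha=\|A\|_\alpha$. For a unit vector $u\in\mathcal H_1$, let $A_u$ be the compression of $A$ to $u\otimes\mathcal H_{d-1}$. We claim that

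$$
\|A_u\|_\alpha\le\langle u,Ru\rangle.\tag{A7}
$$

We use three standard facts. The function $x^{1/\alpha}$ is operator monotone, it is operator concave, and $V^*T^{1/\alpha}V\le(V^*TV)^{1/\alpha}$ for positive $T$ and contractions $V$ (Hansen 1980).

Take finitely many orthonormal vectors $e_i\in\mathcal H_{d-1}$, and numbers $z_i>0$ with $\sum z_i^{\alpha'}=1$, where $\alpha'=\alpha/(\alpha-1)$. Let $B_i$ and $T_i$ be the compressions of $A$ and $A^\alpha$ to $\mathcal H_1\otimes e_i$. Then

$$
\sum_iz_iB_i\le\sum_iz_iT_i^{1/\alpha}=\sum_iz_i^{\alpha'}\big(z_i^{-\alpha'}T_i\big)^{1/\alpha}\le\Big(\sum_iT_i\Big)^{1/\alpha}\le R.
$$

So $\sum_iz_i\langle e_i,A_ue_i\rangle\le\langle u,Ru\rangle$. Taking the supremum over $(e_i)$ and $(z_i)$ proves (A7).

Now integrate over $x_2,\dots,x_d$, applying the induction hypothesis to $A_{\Phi(x_1)}$. By (A7), the full integral is at most $(C_1/\sqrt q)^{d-1}\int\langle\Phi(x_1),R\Phi(x_1)\rangle^q\,dx_1$. The case $d=1$, applied to $R$, completes the proof. ∎

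### A.3. Error of the spectral estimator

Fix $t>0$ and $h\in\{1,x_j\}$. Put

$$
\Psi(x)=\Phi(t\varepsilon x/\sqrt2),\qquad Z=h(X)e^{\mathrm itw_0^\top X},\qquad \Sigma_Z=\mathbb E[Z\,\Psi(X)\Psi(X)^*].
$$

Let $\hat\Sigma_Z$ be the corresponding average over the first $N$ scenarios. The operator $\Sigma_1=\mathbb E[\Psi(X)\Psi(X)^*]$ is positive with trace one. Let $P$ be the projection onto the span of its eigenvectors with eigenvalue above $N^{-3}$. Then $P$ has rank at most $N^3$. Put $P'=I-P$ and $H_t=\|P\Psi(X)\|^2$.

**Lemma A.4.** *For $M\ge1$, the estimator (6) satisfies*

$$
\mathbb E|\hat\phi_h(t)-\phi_h(tW)|^2\le\frac CN\Big(M\|H_t\|_{5/2}+M^{-4/3}+\frac{M^2}N\Big).
$$

*Proof. Step 1: reduction to operators.* Write $W=w_0+\varepsilon G$, and let $G'$ be an independent standard normal vector. The assignment

$$
\Psi(x)\Psi(y)^*\longmapsto\exp\big\{\mathrm it\varepsilon\big(G^\top(x+y)+G'^\top(x-y)\big)/2\big\}
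$$

preserves inner products. Indeed, on both sides the inner product for $(x,y)$ and $(x',y')$ is $\exp\{-t^2\varepsilon^2(|x-x'|^2+|y-y'|^2)/4\}$. So it extends to a linear isometry from the closed span, in the HS norm, into $L^2(G,G')$. Composing with conditional expectation given $G$ gives a contraction $\Lambda$ with

$$
\Lambda\big(\Psi(x)\Psi(y)^*\big)=e^{-t^2\varepsilon^2|x-y|^2/8}\,e^{\mathrm it\varepsilon G^\top(x+y)/2},\qquad \Lambda\Sigma_Z=\phi_h(tW).
$$

Let $\mathbf V:\mathbb C^N\to\mathcal H_d$ have columns $\Psi(X^{(n)})$. Then $\mathbf V^*\mathbf V=\Gamma$, the map $\mathbf V\Gamma^{-1/2}$ is an isometry, and $\hat\Sigma_Z=\mathbf V\mathbf Z\mathbf V^*/N$. With $\lambda=M/N$, it follows that $\mathrm{ST}_\lambda(\hat\Sigma_Z)=\mathbf V\mathbf A\mathbf V^*$. The image of this operator under $\Lambda$ is $\hat\phi_h(t)$. As $\mathbf A$ does not depend on $G$, it suffices to bound $\mathbb E\|\mathrm{ST}_\lambda(\hat\Sigma_Z)-\Sigma_Z\|_{\mathrm{HS}}^2$.

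*Step 2: a block-diagonal approximation.* For any square-integrable $Y$, the Cauchy–Schwarz inequality gives $\|\mathbb E[YP'\Psi(X)]\|^2\le N^{-3}\mathbb E|Y|^2$. Apply this to $Z$ times each coordinate of $\Psi(X)$, and sum. Doing the same for $\bar Z$, we get

$$
\|P'\Sigma_Z\|_{\mathrm{HS}}^2\le N^{-3},\qquad \|\Sigma_ZP'\|_{\mathrm{HS}}^2\le N^{-3}.\tag{A8}
$$

The same bounds hold for $Z_1=Z1_{\{|Z|\le M\}}$. Put $Z_2=Z-Z_1$ and $\tilde\Sigma=P\Sigma_ZP+P'\hat\Sigma_{Z_1}P'$. Then

$$
\begin{aligned}
\hat\Sigma_Z-\tilde\Sigma={}&\big\{(\hat\Sigma_Z-\Sigma_Z)-P'(\hat\Sigma_Z-\Sigma_Z)P'\big\}+P'(\hat\Sigma_{Z_2}-\Sigma_{Z_2})P'\\
&+(\Sigma_Z-P\Sigma_ZP)-P'\Sigma_{Z_1}P'.
\end{aligned}
$$

The first two terms are centred averages of independent operators. We have $\|\Psi\Psi^*-P'\Psi\Psi^*P'\|_{\mathrm{HS}}^2=1-(1-H_t)^2\le2H_t$. Since $\|Z\|_{10/3}\le1$, the first term has mean squared norm at most $2\|H_t\|_{5/2}/N$. That of the second is at most $\mathbb E|Z_2|^2/N\le M^{-4/3}/N$. The last two terms have squared norm at most $CN^{-3}$, by (A8).

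The map $\mathrm{ST}_\lambda$ is the proximal map of $\lambda$ times the trace norm, so it is 1-Lipschitz for the HS norm. These estimates therefore also bound $\mathrm{ST}_\lambda(\hat\Sigma_Z)-\mathrm{ST}_\lambda(\tilde\Sigma)$.

*Step 3: thresholding the blocks.* Thresholding acts separately on the two blocks of $\tilde\Sigma$. If $\sigma_i$ are the singular values of $P\Sigma_ZP$, then

$$
\|\mathrm{ST}_\lambda(P\Sigma_ZP)-P\Sigma_ZP\|_{\mathrm{HS}}^2=\sum_i\min(\sigma_i,\lambda)^2\le\lambda\sum_i\sigma_i\le\lambda\,\mathbb E[|Z|H_t]\le\frac MN\|H_t\|_{5/2}.
$$

For the other block, let $O$ be the HS norm of the off-diagonal part of the Gram matrix $\mathbf V^*P'\mathbf V$. Its diagonal entries are at most one, and

$$
\mathbb EO^2\le N^2\,\mathrm{tr}\big[(P'\Sigma_1P')^2\big]\le1/N.
$$

The operator $P'\hat\Sigma_{Z_1}P'$ has rank at most $N$ and operator norm at most $\lambda(1+O)$. Hence

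$$
\mathbb E\|\mathrm{ST}_\lambda(P'\hat\Sigma_{Z_1}P')\|_{\mathrm{HS}}^2\le N\lambda^2\,\mathbb EO^2\le M^2/N^2.
$$

Combine these bounds with Step 2, and use (A8) once more to replace $P\Sigma_ZP$ by $\Sigma_Z$. ∎

*Proof of Theorem 4.2.* The density of $W$ is at most $(2\pi\varepsilon^2)^{-d/2}$, so $\mathbb P(W\in E)\le(2\pi)^{-d/2}$. If $d\le40\ell$, then $\bar r\le Cr$, and Theorem 4.1 gives the result.

Let $d>40\ell$. Put $k=8b^2$ and $q=d/k$. Since $b^2\le2\ell$, we have $q\ge d/(16\ell)>5/2$. Moreover $\alpha=1+\frac14\log q\ge\frac14\log(ed/\ell)$, so

$$
\|P\|_\alpha\le N^{3/\alpha}\le e^{12b^2}=e^{3k/2}.
$$

By $f\le K^d$, a change of variables and Theorem A.3,

$$
\|H_t\|_{5/2}\le\|H_t\|_q\le\Big(\frac{\sqrt2\,C_1K}{t\varepsilon\sqrt q}\Big)^k\|P\|_\alpha\le\Big(\frac{4e^{3/2}C_1Kb}{t\varepsilon\sqrt d}\Big)^k\le\Big(\frac{\tau b}{2t}\Big)^k,
$$

where we now fix $C_0=\max(22,8e^{3/2}C_1)$.

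Let $\Xi_h=\int_{\tau b}^{\tau\bar b}|\hat\phi_h(t)-\phi_h(tW)|\,dt$. Substitute $t=\tau y$. Lemma A.4 with $M=y^2$ and Minkowski's inequality give

$$
\|\Xi_h\|_2\le\frac{C\tau}{\sqrt N}\int_b^{\bar b}\Big\{y\Big(\frac b{2y}\Big)^{4b^2}+y^{-4/3}+\frac{y^2}{\sqrt N}\Big\}\,dy\le\frac{C\tau}{\sqrt N}.
$$

Here we used that the three integrals are at most $b^22^{-4b^2}$, $3$ and $C\ell^{3/2}/\sqrt N$.

For $W\notin E$, formula (3) and Lemma A.2(b) give, for every $s$,

$$
|\hat g_h(s)-g_h(s)|\le\big|\hat g_{h,\tau b}(s)-\mathbb E[\hat g_{h,\tau b}(s)\mid W]\big|+\Xi_h+C\tau r.
$$

By (5), the first term at $s=\hat v$ has second moment at most $C\tau^2r^2$, given $W$ and $\hat v$. So on $\{W\notin E\}$, the bound (A5) holds with $r_1=r$ outside an event of probability $\delta/2$. Steps 1 and 2 of the proof of Theorem 4.1 finish the argument. ∎

## Appendix B. The lower bound

In this appendix $C$ and $c$ may depend on $p$ and $\varepsilon$. By relabelling, take $j=1$. We keep the notation $\gamma$ and $z$ of Example 1, and write $\gamma_1$ for the univariate standard normal density.

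For an odd function $\eta:\mathbb R^d\to[-\frac12,\frac12]$, let $f_\eta=(1+\eta)\gamma$, and let $a(\eta,w)$ be the contribution $\mathrm{AC}_1$ under $f_\eta$. Put $\theta=w/|w|$, and let $G_h(s)$ be the integral of $h\gamma$ over the hyperplane $\{\theta^\top x=s\}$.

Every $\eta$ used below is continuous off the hyperplane $\{x_1=0\}$ and one sphere. For $|\theta_1|<1$, the functions $G_h$ that occur are therefore continuous. They satisfy $G_h(s)=|w|g_h(|w|s)$, where $g_h$ is computed under $\gamma$.

Since $\gamma_1/2\le G_{1+\eta}\le3\gamma_1/2$, the $p$-quantile $v_\eta$ of $\theta^\top X$ under $f_\eta$ lies in a bounded interval $I$ depending only on $p$. For the same reason,

$$
|v_{\eta'}-v_\eta|\le C\Big|\int_{\theta^\top x\le v_\eta}(\eta'-\eta)\,\gamma\Big|.\tag{B1}
$$

Call $w$ *admissible* if $|w|\le C\sqrt d$ and $\varsigma=(1-\theta_1^2)^{1/2}\ge c$. We have $\mathbb E|W|^2\le2d$, and $\sum_{j\ge2}W_j^2$ stochastically dominates $\varepsilon^2\chi^2_{d-1}$. So the constants can be chosen to make $W$ admissible with probability at least $0.99$.

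For admissible $w$, each $f_\eta$ has $f_S(v)\ge c/\sqrt d$. Under $\gamma$, the law of $X_1$ given $\theta^\top X=s$ is $\mathcal N(s\theta_1,\varsigma^2)$. Hence

$$
G_{(x_1-s\theta_1)\,\mathrm{sgn}\,x_1}(s)=2\varsigma\,\gamma_1(s)\,\gamma_1(s\theta_1/\varsigma)\ge c_2>0\qquad(s\in I).\tag{B2}
$$

### B.1. Density evaluations

We first replace $f_\eta$ by a random density on which evaluations reveal little.

**Lemma B.1.** *For each $\eta$ and each integer $M\ge1$, there is a random density $f_{\eta,M}$, independent of $W$, with the following properties.*

(a) *$f_{\eta,M}\le2\cdot16^d\gamma$, and its margins have fourth moments at most $3^4$.*

(b) *Fix $w$ and an $(N,Q)$-algorithm. The laws of its output under $f_{\eta,M}$ and $f_{\eta',M}$, averaged over these densities, have Kullback–Leibler divergence at most*

$$
3N\|\eta-\eta'\|_{L^2(\gamma)}^2+6Q\,16^{-d}\|\eta-\eta'\|_\infty^2.
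$$

(c) *As $M\to\infty$, the values of $\mathrm{AC}_1$ and $f_S(v)$ for $f_{\eta,M}$ and $W$ converge in probability to those for $f_\eta$ and $W$.*

*Proof.* Partition $\{x_1>0\}$ into cubes $B_i$ of side $1/M$. Partition each $B_i$ into $L=16^d$ cells $B_{i,l}$ of equal $\gamma$-mass. Let $\eta_i$ be the $\gamma$-average of $\eta$ over $B_i$. Independently, choose $l_i$ uniformly from $\{1,\dots,L\}$, and signs $s_i=\pm1$ with mean $\eta_i$. Define

$$
f_{\eta,M}=2L\gamma\sum_i1_{s_iB_{i,l_i}}.
$$

Every realization gives $B_i\cup(-B_i)$ the mass $2\gamma(B_i)$. So it is a density, with $\|X_j\|_4\le3^{1/4}+1<3$. This proves (a).

For (b), give the algorithm extra information. A scenario in $\pm B_i$ also reveals $l_i$ and $s_i$. An evaluation in $\pm B_{i,l}$ reveals whether $l_i=l$ and, if so, reveals $s_i$. Given the past, the only observations whose law depends on $\eta$ are signs revealed for the first time, and these have their prior law. By the chain rule, the divergence is at most

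$$
\tfrac43\,\mathbb E\sum_{i:\ s_i\text{ revealed}}(\eta_i-\eta_i')^2.
$$

The scenarios contribute at most $2N\|\eta-\eta'\|^2_{L^2(\gamma)}$ to the expected sum. An evaluation in a cube with fewer than $L/2$ excluded cells reveals a new sign with probability at most $2/L$. At most $2Q/L$ cubes ever have $L/2$ or more excluded cells. So evaluations reveal at most $4Q/L$ signs on average, which proves (b).

For (c), let $h\in\{1,x_1\}$ and $y\in\mathbb R^d$. Under $f_{\eta,M}$, the value $\phi_h(y)$ is a sum of independent terms, with total variance at most $C\max_i\gamma(B_i)\to0$. Its mean is the transform obtained by replacing $\eta$ with its averages over the cubes $\pm B_i$. These averages converge to $\eta$ in $L^2(\gamma)$.

The transforms are uniformly bounded. So $t\mapsto\phi_h(tW)$ converges in $L^1[0,T]$, in probability, for each $T$. By (a) and Lemma A.1, $J_{h,3/2}(W)$ is bounded in probability uniformly in $M$, and (A1) then controls the tails. Hence $g_h$ converges uniformly, in probability. The limit $g_1$ is continuous and positive, so the quantile converges by Scheffé's lemma. This gives (c). ∎

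### B.2. A polynomial with a narrow peak

We choose three parameters in order: a large $A\ge1+|z|$, a small $\kappa>0$, and a large $b_0$. All depend only on $p$ and $\varepsilon$. From now on $C$ and $c$ may depend on $A$, but not on $\kappa$ or $b_0$. In this subsection and the next, assume that $b\ge b_0$.

- If $d\le\ell$, let $m$ be the largest odd integer at most $b\sqrt d/30$, and put $R=10A\sqrt d$.
- If $d>\ell$, let $m$ be the largest odd integer at most $(b^2-1)/30$, and put $R=10A\sqrt m$.

In both cases $\beta=m/(4R)$ satisfies $cb\le\beta\le Cb$.

Let $D$ be the dimension of the space of polynomials of degree at most $3m$ on $\mathbb S^{d-1}$. For $0<x<1$,

$$
D\le2\binom{3m+d-1}{d-1}\le2x^{-3m}(1-x)^{-(d-1)}.
$$

Use $-\log(1-y)\le2y$ for $0\le y\le3/4$. If $d\le\ell$, the choice $1-x=2N^{-1/(d-1)}$ gives $D\le2e^{2d/5}2^{1-d}N$. If $d>\ell$, the choice $x=\ell/(ed)$ gives $D\le2e^{\ell/10+2\ell/e}$. In both cases $D\le2N$.

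Put $\omega(s)=e^{-s^2/(2A^2)}1_{\{|s|\le A\sqrt d\}}$.

**Lemma B.2.** *There is an even polynomial $\Pi$ of degree at most $3m$ with the following properties.*

(a) *$|\Pi|\le12$ on $[-R,R]$, and $\Pi(s)\ge1/2$ for $|s-z|\le c_1/\beta$, where $c_1>0$ is absolute.*

(b) *$\int(|\Pi|+\Pi^2)\,\omega\le C/\beta$.*

(c) *If $|g|\le\omega$ and $|g(s)-g(s')|\le L|s-s'|^{1/2}$ for all $s,s'$, then $|\int\Pi g|\le C(1+L)\beta^{-3/2}$.*

*Proof.* Since $m$ is odd, $U(y)=\sin(m\arcsin y)/(my)$ is a polynomial of degree $m-1$. On $[-1,1]$ it satisfies $|U|\le\min\{1,1/(m|y|)\}$. Put

$$
V(y)=yU(y)^3,\qquad \Pi_0(s)=V'\Big(\frac{s-z}{4R}\Big),\qquad \Pi(s)=\Pi_0(s)+\Pi_0(-s).
$$

We have $V'=3U^2\cos(m\arcsin y)/\sqrt{1-y^2}-2U^3$. For $|s|\le R$, the argument $y=(s-z)/(4R)$ has $|y|\le1/2$ and $m|y|=\beta|s-z|$. Therefore

$$
|\Pi_0(s)|\le6\min\{1,(\beta|s-z|)^{-2}\}\qquad(|s|\le R).\tag{B3}
$$

Also $V'(y)=1+O(m^2y^2)$ as $my\to0$, so $\Pi_0(s)\ge3/4$ for $|s-z|\le c_1/\beta$. This gives (a) when $z=0$. When $z\ne0$, it gives (a) for large $b_0$, since $\Pi_0(-s)$ is then small by (B3).

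Next we show that

$$
\int_{|s|>R}(|\Pi_0|+\Pi_0^2)\,\omega\le C\beta^{-2}.\tag{B4}
$$

If $d\le\ell$, the integral vanishes. Otherwise put $y=|s|/R>1$. Chebyshev's bound on the growth of polynomials gives $|\Pi_0(s)|\le6(2y)^{3m}\le6e^{3my^2}$, while $\omega(s)\le e^{-50my^2}$. So the integral is at most $CRe^{-44m}\le C\beta^{-2}$. Now (b) follows from (B3) and (B4).

For (c), note that $|V(y)|\le m^{-3}y^{-2}$, and that $s=\pm R$ corresponds to $|s-z|/(4R)\ge1/5$. Hence $|\int_{-R}^R\Pi_0|\le200R/m^3\le C\beta^{-2}$. On $[-R,R]$, write $g=g(z)+(g-g(z))$. By (B3), the second part contributes at most $CL\beta^{-3/2}$ to $\int\Pi_0g$. Use (B4) outside this interval, and treat $\Pi_0(-s)$ in the same way. ∎

### B.3. A prior that hides a peak in every direction

Let $\vartheta$ be uniform on $\mathbb S^{d-1}$. Let $Y_1,\dots,Y_D$ be a real orthonormal basis, for the law of $\vartheta$, of the polynomials of degree at most $3m$. By rotation invariance, $\sum_iY_i(\theta)^2=D$ for every unit vector $\theta$. Put

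$$
\chi(x)=\mathrm{sgn}(x_1)1_{\{|x|\le A\sqrt d\}},\qquad e_i(x)=\chi(x)\,\mathbb E[\Pi(\vartheta^\top x)Y_i(\vartheta)].
$$

Each $e_i$ is odd, and $\sum_iY_i(\theta)e_i(x)=\chi(x)\Pi(\theta^\top x)$.

Let $\xi\sim\mathcal N_D(0,I)$ be independent of $W$, and set

$$
\sigma^2=\kappa\beta D/N\le2\kappa\beta,\qquad u=\kappa\sqrt{\beta/N},\qquad \zeta_\xi=\sigma\sum_i\xi_ie_i,\qquad \xi_i'=\xi_i+\frac u\sigma Y_i(\theta).
$$

Then $c\kappa r\le u\le C\kappa r$, where $r\le1$, and

$$
|\xi'-\xi|^2=\kappa,\qquad \zeta_{\xi'}(x)=\zeta_\xi(x)+u\,\chi(x)\Pi(\theta^\top x).\tag{B5}
$$

Fix an odd $C^1$ function $\mathrm{cl}:\mathbb R\to[-\frac12,\frac12]$ with $0\le\mathrm{cl}'\le1$ that equals the identity on $[-\frac13,\frac13]$. Define $\eta_\xi=\mathrm{cl}(\zeta_\xi)$.

**Lemma B.3.** *The parameters $A$, $\kappa$ and $b_0$ can be chosen, with $\kappa$ as small as we wish, so that $a(\eta_{\xi'},W)-a(\eta_\xi,W)\ge c_2u/8$ with probability at least $0.95$.*

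*Proof.* Write $\eta=\eta_\xi$ and $\eta'=\eta_{\xi'}$. Let $v,v'$ be their quantiles and $a,a'$ their contributions. We restrict to admissible $w$.

*Step 1: location of the quantiles.* Fix $w$ and put $\Theta(\xi)=\int_{\theta^\top x\le z}\eta_\xi\gamma$. This is an odd function of $\xi$. Let $h=1_{\{\theta^\top x\le z\}}\mathrm{cl}'(\zeta_\xi)\chi$, and let $g_h^\vartheta$ be the density $g_h$ for the model $\gamma$ and the weights $\vartheta$. Then

$$
\frac{\partial\Theta}{\partial\xi_i}=\sigma\,\mathbb E_\vartheta\Big[Y_i(\vartheta)\int\Pi\,g_h^\vartheta\Big].
$$

We have $|g_h^\vartheta|\le\omega$. By (A3), its Hölder constant is at most $CJ_{h,3/2}(\vartheta)$. The sphere has area at least $(2/\sqrt d)^d$, so Lemma A.1 with $K=1$ and Jensen's inequality give $\mathbb E_\vartheta J_{h,3/2}(\vartheta)^2\le C$.

Bessel's inequality and Lemma B.2(c) now give $|\nabla\Theta|^2\le C\sigma^2\beta^{-3}\le C\kappa\beta^{-2}$. By the Gaussian Poincaré inequality, $\mathbb E\Theta^2\le C\kappa\beta^{-2}$. For small $\kappa$, (B1) shows that $|v-z|\le c_1/(2\beta)$ with probability at least $0.99$.

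By (B1), (B5) and Lemma B.2(b), for small $\kappa$,

$$
|v'-v|\le Cu/\beta\le c_1/(2\beta).\tag{B6}
$$

Thus $1/2\le\Pi(v')\le12$.

*Step 2: regularity.* Apply Lemma A.1 to the model $\gamma$, with $\tau=100/(\varepsilon\sqrt d)$, and to the functions $(1+\eta)/2$, $x_1(1+\eta)/2$ and $|\eta|$. These functions do not depend on $W$. So $W$ is regular for all three with probability at least $0.99$. Note that $\tau|w|\le C$ and $|a|\le C$.

By the definition of $a$, we have $G_{(x_1-a)(1+\eta)}(v)=0$. Lemma A.2(c) with $\lambda=\sqrt b$, together with (B6), gives

$$
|G_{(x_1-a)(1+\eta)}(v')|\le Crb^{-1/4}.\tag{B7}
$$

*Step 3: the background is small on the relevant hyperplanes.* For $0<|x|\le A\sqrt d$, the density of $\vartheta^\top x$ at $s$ is at most

$$
\frac{\sqrt d}{|x|}\Big(1-\frac{s^2}{|x|^2}\Big)^{(d-3)/2}1_{\{|s|\le|x|\}}\le\frac{5\sqrt d}{|x|}\,\omega(s).
$$

By Parseval's identity and Lemma B.2(b),

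$$
\mathbb E\,\zeta_\xi(x)^2=\sigma^2\chi(x)^2\,\mathbb E\,\Pi(\vartheta^\top x)^2\le C\kappa\sqrt d/|x|.
$$

Since $\mathbb E(d/\chi^2_{d-1})^{1/4}\le C$ for $d\ge3$, we get $\mathbb E\,G_{|\eta|}(z)\le C\sqrt\kappa$. By Markov's inequality and (A3), outside a further event of probability $0.01$,

$$
\mu:=\max\{G_{|\eta|}(v),G_{|\eta|}(v')\}\le C\big(\sqrt\kappa+\beta^{-1/2}\big).
$$

Now $a-v\theta_1=G_{(x_1-v\theta_1)\eta}(v)/G_{1+\eta}(v)$. The Cauchy–Schwarz inequality and (B6) give $|a-v'\theta_1|\le C(\sqrt\mu+1/\beta)$.

*Step 4: separation.* We have the identity

$$
G_{1+\eta'}(v')\,(a'-a)=G_{(x_1-a)(1+\eta)}(v')+G_{(x_1-a)(\eta'-\eta)}(v').\tag{B8}
$$

On the hyperplane $\theta^\top x=v'$ we have $|\eta'-\eta|\le u\Pi(v')$. If $\kappa$ is so small that $12u\le1/6$, then $\eta'-\eta=u\Pi(v')\chi$ wherever $|\eta|\le1/6$. The remaining part of the hyperplane has $\gamma$-integral at most $6\mu$. By (B2) and the Cauchy–Schwarz inequality,

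$$
G_{(x_1-a)(\eta'-\eta)}(v')\ge u\,\Pi(v')\big\{c_2-C_p/A-C(\sqrt\mu+1/\beta)\big\}.
$$

The term $C_p/A$ accounts for the set $|x|>A\sqrt d$, whose conditional probability is at most $(v'^2+d)/(A^2d)$. The constant $C_p$ depends only on $p$.

Choose $A$ with $C_p/A\le c_2/4$. Then choose $\kappa$ small and $b_0$ large, so that the braces are at least $c_2/2$ and the bound (B7) is at most $c_2u/8$. The right side of (B8) is then at least $c_2u/8$. Since $G_{1+\eta'}\le1$, the claim follows. The excluded events have total probability at most $0.04$. ∎

### B.4. Proof of Theorem 5.1

Fix an $(N,Q)$-algorithm and run it on the densities of Lemma B.1.

*The case $b\ge b_0$.* By (B5) and Lemma B.2(b),

$$
N\|\eta_{\xi'}-\eta_\xi\|^2_{L^2(\gamma)}\le CNu^2/\beta=C\kappa^2.
$$

If $d\le\ell$, then $\|\eta_{\xi'}-\eta_\xi\|_\infty\le12u$, so the second term in Lemma B.1(b) is at most $C\kappa^2$. If $d>\ell$, then $d\ge7$ and $Q\le2^dN\le(2e)^d$, so that term is at most $6(e/8)^7<0.01$. For small $\kappa$, Pinsker's inequality shows that the two output laws are within $0.1$ in total variation.

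Let $\mathcal E(w,\xi)$ be the probability, under $f_{\eta_\xi,M}$, that $|\hat a-a(\eta_\xi,w)|\ge c_2u/16$. On the event of Lemma B.3 we have $\mathcal E(w,\xi)+\mathcal E(w,\xi')\ge0.9$. Given $w$, the vector $\xi'$ is a deterministic shift of $\xi$ of length $\sqrt\kappa$. Their laws are therefore within $\sqrt\kappa/2$ in total variation. Hence

$$
2\,\mathbb E\,\mathcal E(W,\xi)\ge0.9\times0.95-\sqrt\kappa/2,
$$

and $\mathbb E\,\mathcal E(W,\xi)\ge0.42$ for small $\kappa$ and every $M$.

*The case $b<b_0$.* Take $\eta=0$ and $\eta'=u\,\mathrm{sgn}(x_1)$, where now $u=r/(100\sqrt{b_0})$. By Lemma B.1(b), the output laws are again within $0.1$ in total variation.

Under $\gamma$, the function $s\mapsto\theta_1\mathbb E[\mathrm{sgn}\,X_1\mid\theta^\top X=s]$ is odd and nondecreasing. It follows that $\theta_1(v_{\eta'}-z)\ge0$. For admissible $w$, (B2) gives

$$
a(\eta',w)\ge\theta_1v_{\eta'}+c_2u\ge a(0,w)+c_2u.
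$$

Choose between $\eta$ and $\eta'$ with equal probabilities. The error relative to $a(\cdot,W)$ is then at least $c_2u/2$ with probability at least $0.99\times0.9/2>0.42$.

*Conclusion.* In both cases $u$ is at least a constant multiple of $r$, with a constant depending only on $p$ and $\varepsilon$. Discard the non-admissible weights and let $M\to\infty$. By Lemma B.1(c), there is $c_3=c_3(p,\varepsilon)>0$ such that, for large $M$, the true quantities of the random density satisfy

$$
\mathbb P\big(f_S(v)\ge c_3/\sqrt d,\ |\hat a-\mathrm{AC}_1|>c_3r\big)\ge0.4.
$$

The random density is independent of $W$, so some realization satisfies the same inequality.

Finally, divide all losses by $3$. By Lemma B.1(a), the rescaled model has fourth moments at most one and density at most $2(48/\sqrt{2\pi})^d\le25^d$. An algorithm for the rescaled models gives one for the original models with the same $N$ and $Q$. This proves the theorem. ∎
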